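# A short convergence proof for subgradient extragradient methods for quasimonotone variational inequalities whose target is a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman, Kumam, Ozdemir, Yildirim, and Kumam stated that four viscosity and inertial subgradient extragradient methods converge strongly for quasimonotone variational inequalities in Hilbert spaces. As printed, their theorems are false: we give an explicit nonconvergent orbit on a ball. We prove the theorems under the hypotheses on which their own argument relies. The operator is quasimonotone on the feasible set, sequentially weakly continuous, and Lipschitz on the whole space. The target point is a Minty solution satisfying the variational characterization of the projection onto the solution set. One short argument covers all four methods, with no case analysis of the iterates and no auxiliary lemma on real sequences. If the contraction constant is below $1/2$, the variational characterization can be replaced by the nearest-point property. Examples show that the Minty hypothesis and the Lipschitz condition outside the feasible set cannot be dropped, and that $1/2$ is sharp.

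**Keywords:** variational inequality, Minty solution, quasimonotone operator, subgradient extragradient method, strong convergence

**MSC 2020:** 47J20, 47J25, 47H05, 65K15

## 1 Introduction

This article simplifies and corrects the convergence analysis of Rehman et al. [11]. Throughout, $\mathcal M$ is a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and $\mathcal K:\mathcal E\to\mathcal E$ is an operator. The variational inequality problem is:

$$\text{Find } z\in\mathcal M \text{ such that } \langle \mathcal K(z),y-z\rangle\ge0,\quad\forall y\in\mathcal M. \tag{VIP}$$

We work under the following conditions.

- ($\mathcal K$1) The solution set $\mathrm{VI}$ of (VIP) is nonempty.
- ($\mathcal K$2) $\mathcal K$ is quasimonotone on $\mathcal M$: for $w,y\in\mathcal M$, $\langle\mathcal K(w),y-w\rangle>0$ implies $\langle\mathcal K(y),y-w\rangle\ge0$.
- ($\mathcal K$3) $\mathcal K$ is Lipschitz continuous on $\mathcal E$, with constant $L>0$.
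- ($\mathcal K$4) $\mathcal K$ is sequentially weakly continuous.

These are the conditions of [11], with one clarification. The Lipschitz inequality is displayed there on $\mathcal M$, but it is invoked on $\mathcal E$, explicitly so before equation (27). Example 4.3 shows that $\mathcal M$ alone is not enough.

Korpelevich's extragradient method [4] projects twice onto $\mathcal M$ in each iteration. Censor et al. [3] replaced the second projection by a projection onto a half-space, and Kraikaew and Saejung [5] obtained strong convergence by adding a Halpern step. The four methods of [11] combine the half-space step with adaptive step sizes and with either Moudafi's viscosity step [9] or an inertial step anchored at the origin.

Theorems 3.5 and 3.6 of [11] assert strong convergence to $r^*=P_{\mathrm{VI}}\,g(r^*)$, where $g$ is the viscosity contraction and $g=0$ for the inertial method. Theorems 3.7 and 3.8 assert strong convergence to a solution for the variants with non-monotone step sizes.

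**These statements cannot be proved as printed.** In Example 4.1, ($\mathcal K$1)–($\mathcal K$4) hold and none of the four methods converges. The proof in [11] applies its Lemma 3.3 to $r^*$, and that lemma needs $r^*$ to lie in the set of *Minty solutions*

$$\mathrm{MVI}=\{r\in\mathcal M:\ \langle\mathcal K(y),y-r\rangle\ge0,\ \forall y\in\mathcal M\};$$

see the lines preceding [11, (18)]. The proof also uses, in [11, (56) and (83)], the inequality $\langle g(r^*)-r^*,z-r^*\rangle\le0$ for $z\in\mathrm{VI}$. Our Theorem 3.3 gives the full conclusion for all four methods under these two properties of $r^*$, with no further restriction on the operator or the parameters. The role of Minty solutions for quasimonotone problems is well known [1,6,16].

Existing proofs of such theorems have two laborious parts, and we shorten both.

The first is to show that weak limits of approximate solutions solve (VIP). In [11, Lemma 3.4], as in Liu and Yang [6] and recently Peng et al. [10, Lemma 4.3], one separates the case in which the operator values vanish or tend to zero. In the other case, one perturbs the test point by small multiples of $\mathcal K(y_n)/\|\mathcal K(y_n)\|^2$. (The lemmas of [6,10] use a weaker continuity condition and quasimonotonicity on the whole space.) Our Lemma 3.2 applies quasimonotonicity at one fixed point of a segment, in the spirit of Minty [8]. It needs no cases and no normalization, and its test points stay in $\mathcal M$.

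The second part is the passage to strong convergence. In [11] it occupies equations (43)–(96): two proofs, each with two cases, based on lemmas of Maingé [7] and Xu [15]. Shorter known routes move the two cases into the lemma of Saejung and Yotkaew [12], or divide the residual by the anchoring weight and then solve a recursion of Xu's type; see [14] and [13, Lemma 2.2]. We look only at the steps where the squared distance to $r^*$ fails to drop by a small fixed multiple of the anchoring weight. This is Maingé's set of ascent indices with a slack added. The slack makes the set always infinite, which removes both the case distinction and the recursion lemma. The observation that the residual is small on the relevant indices is shared with [7,12–14]. Lemma 3.1 is the standard estimate of [3] with the step size analysis of [6], and we reprove it.

Section 2 collects elementary facts. Section 3 states the methods and proves convergence. Section 4 tests the hypotheses on three exact examples.

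## 2 Preliminaries

We use basic properties of weak convergence and two Hilbert space facts [2]. For $p,q\in\mathcal E$,

$$\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle. \tag{1}$$

For a nonempty closed convex set $C$, the projection $P_C$ is nonexpansive and

$$\langle x-P_C(x),v-P_C(x)\rangle\le0,\quad\forall x\in\mathcal E,\ v\in C. \tag{2}$$

The set $\mathrm{MVI}$ is closed and convex. Moreover, $\mathrm{MVI}\subset\mathrm{VI}$: for $v\in\mathcal M$, put $y=r+\lambda(v-r)$ in the Minty inequality, divide by $\lambda$, and let $\lambda\downarrow0$.

## 3 Main results

Fix $\mu\in(0,1)$, $\rho_1>0$, a summable sequence $\varphi_n\ge0$, and $\gamma_n\in(0,1)$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. From a point $x_n$, each method of [11] computes

$$\begin{aligned}
y_n&=P_{\mathcal M}(x_n-\rho_n\mathcal K(x_n)),\\
\mathcal E_n&=\{z\in\mathcal E:\langle x_n-\rho_n\mathcal K(x_n)-y_n,z-y_n\rangle\le0\},\\
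t_n&=P_{\mathcal E_n}(x_n-\rho_n\mathcal K(y_n)),\\
\rho_{n+1}&=\min\Big\{\rho_n+\varphi_n,\ \frac{\mu\|x_n-y_n\|}{\|\mathcal K(x_n)-\mathcal K(y_n)\|}\Big\},
\end{aligned}$$

where the quotient is $+\infty$ if its denominator vanishes.

**Algorithms 1 and 3 (viscosity type).** Let $g:\mathcal E\to\mathcal E$ be a contraction with constant $\xi\in[0,1)$. Starting from $u_1\in\mathcal M$, put

$$x_n=u_n,\qquad u_{n+1}=\gamma_ng(u_n)+(1-\gamma_n)t_n.$$

**Algorithms 2 and 4 (inertial type).** Starting from $u_0,u_1\in\mathcal M$, put

$$x_n=(1-\gamma_n)[u_n+\chi_n(u_n-u_{n-1})],\qquad u_{n+1}=t_n.$$

Here $\chi_n\ge0$ and $\chi_n\|u_n-u_{n-1}\|\le\varepsilon_n$ with $\varepsilon_n/\gamma_n\to0$, which includes every choice allowed in [11]. For these two methods we set $g=0$ and $\xi=0$.

Algorithms 1 and 2 are the cases $\varphi_n\equiv0$. As in [11], convergence statements concern infinite runs. The stopping test $u_n=y_n$ of [11] plays no part in the proofs.

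All four methods have the form

$$x_{n+1}=(1-\alpha_n)t_n+\alpha_n(g(x_n)+e_n), \tag{3}$$

with $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $e_n\to0$. For the viscosity type, take $\alpha_n=\gamma_n$ and $e_n=0$. For the inertial type, take $\alpha_n=\gamma_{n+1}$ and $e_n=(1-\alpha_n)\chi_{n+1}(u_{n+1}-u_n)/\alpha_n$. Write

$$D_n=\|x_n-y_n\|^2+\|t_n-y_n\|^2,\qquad c=(1-\mu)/2.$$

**Lemma 3.1.** *Assume ($\mathcal K$3). Then $\inf_n\rho_n>0$, and there is $N$ such that*

$$\|t_n-r\|^2\le\|x_n-r\|^2-cD_n,\quad\forall n\ge N,\ r\in\mathrm{MVI}. \tag{4}$$

**Proof.** By induction, $\rho_n\ge\min\{\rho_1,\mu/L\}$. Since $\rho_n+\sum_{k\ge n}\varphi_k$ is non-increasing, $\rho_n$ has a positive limit. Thus $\mu\rho_n/\rho_{n+1}\to\mu<1-c$, and the step size rule gives, for all $n$ beyond some $N$,

$$\rho_n\|\mathcal K(x_n)-\mathcal K(y_n)\|\le(1-c)\|x_n-y_n\|. \tag{5}$$

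Fix such an $n$ and omit the index. By (2), $r\in\mathcal M\subset\mathcal E_n$. We use in turn (2) for $t$, the Minty inequality at $y$, the inclusion $t\in\mathcal E_n$, and (5):

$$\begin{aligned}
\langle x-t,t-r\rangle&\ge\rho\langle\mathcal K(y),t-r\rangle\ge\rho\langle\mathcal K(y),t-y\rangle\\
&\ge\langle x-y,t-y\rangle-\rho\langle\mathcal K(x)-\mathcal K(y),t-y\rangle\\
&\ge\langle x-y,t-y\rangle-\tfrac12(1-c)D.
\end{aligned}$$

Since $\|x-t\|^2=D-2\langle x-y,t-y\rangle$, we obtain

$$\|x-r\|^2-\|t-r\|^2=\|x-t\|^2+2\langle x-t,t-r\rangle\ge cD.\qquad\square$$

**Lemma 3.2.** *Assume ($\mathcal K$2)–($\mathcal K$4). If $y_n\rightharpoonup z$ and $x_n-y_n\to0$ along a subsequence, then $z\in\mathrm{VI}$.*

**Proof.** All limits are taken along the subsequence. Since $\mathcal M$ is weakly closed, $z\in\mathcal M$. For $v\in\mathcal M$, (2) and ($\mathcal K$3) give

$$\langle\mathcal K(y_n),v-y_n\rangle\ge-(L+\rho_n^{-1})\|x_n-y_n\|\,\|v-y_n\|\longrightarrow0. \tag{6}$$

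Suppose that $\langle\mathcal K(z),v-z\rangle<0$. By continuity, there is $\lambda\in(0,1)$ such that $w=z+\lambda(v-z)\in\mathcal M$ satisfies $\langle\mathcal K(w),v-z\rangle<0$. Then

$$\langle\mathcal K(w),y_n-w\rangle\longrightarrow-\lambda\langle\mathcal K(w),v-z\rangle>0,$$

so ($\mathcal K$2) gives $\langle\mathcal K(y_n),y_n-w\rangle\ge0$ for large $n$. Hence, by ($\mathcal K$4),

$$\langle\mathcal K(y_n),v-y_n\rangle\le\langle\mathcal K(y_n),v-w\rangle\longrightarrow(1-\lambda)\langle\mathcal K(z),v-z\rangle<0.$$

This contradicts (6). $\square$

For quasimonotone operators, $\mathrm{VI}$ need not be convex, so $r^*=P_{\mathrm{VI}}\,g(r^*)$ has two readings. Condition (a) below is the one used in [11]. Condition (b) is the nearest-point reading, and its restriction on $\xi$ is automatic for the inertial methods.

**Theorem 3.3.** *Assume ($\mathcal K$1)–($\mathcal K$4), and let $\{u_n\}$ be generated by any of Algorithms 1–4. Let $r^*\in\mathrm{MVI}$ satisfy one of the following:*

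(a) *$\langle g(r^*)-r^*,z-r^*\rangle\le0$ for all $z\in\mathrm{VI}$;*

(b) *$\|g(r^*)-r^*\|\le\|g(r^*)-z\|$ for all $z\in\mathrm{VI}$, and $\xi<1/2$.*

*Then $\{u_n\}$ converges strongly to $r^*$.*

**Proof.** Put $C=\|g(r^*)-r^*\|+\sup_n\|e_n\|$. By (3) and (4), for $n\ge N$,

$$\|x_{n+1}-r^*\|\le[1-(1-\xi)\alpha_n]\|x_n-r^*\|+\alpha_nC\le\max\Big\{\|x_n-r^*\|,\frac{C}{1-\xi}\Big\}.$$

Thus $x_n$, $t_n$, and $h_n:=g(x_n)+e_n-t_n$ are bounded. Let $a_n=\|x_n-r^*\|^2$ and $\ell=\limsup a_n$. Since $x_{n+1}=t_n+\alpha_nh_n$, (1) and (4) give

$$a_{n+1}\le a_n-cD_n+2\alpha_n\langle h_n,x_{n+1}-r^*\rangle,\quad n\ge N. \tag{7}$$

Fix $\delta>0$ and let

$$J=\{n\ge N:\ a_{n+1}>a_n-2\delta\alpha_n\}.$$

This set is infinite, because $a_n\ge0$ and $\sum\alpha_n=\infty$. The sequence $a_n$ decreases at each step $n\ge N$ outside $J$, so $a_m\le a_{n+1}$ whenever $n$ is the last element of $J$ before $m$. Therefore $\ell=\limsup_{n\in J}a_{n+1}$. Choose a subsequence of $J$ along which $a_{n+1}\to\ell$ and $x_{n+1}$ converges weakly, say to $z$. From now on, limits are taken along this subsequence.

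For $n\in J$, (7) gives

$$0\le cD_n\le2\alpha_n\big(\delta+\langle h_n,x_{n+1}-r^*\rangle\big). \tag{8}$$

Hence $D_n\to0$. Also $x_{n+1}-t_n=\alpha_nh_n\to0$, so the mutual distances of $x_n,y_n,t_n,x_{n+1}$ tend to zero. In particular, all four converge weakly to $z$, $a_n\to\ell$, and $z\in\mathrm{VI}$ by Lemma 3.2. By (8) and the contraction property,

$$\begin{aligned}
-\delta\le\langle h_n,x_{n+1}-r^*\rangle&=\langle g(x_n)-x_n,x_n-r^*\rangle+o(1)\\
&\le\langle g(r^*)-r^*,x_n-r^*\rangle-(1-\xi)a_n+o(1).
\end{aligned}$$

In the limit,

$$(1-\xi)\ell\le\delta+\langle g(r^*)-r^*,z-r^*\rangle. \tag{9}$$

Under (a), the inner product in (9) is at most $0$. Under (b), squaring the nearest-point inequality shows that it is at most $\frac12\|z-r^*\|^2\le\frac12\ell$. Since $\delta>0$ is arbitrary, $\ell=0$, that is, $x_n\to r^*$.

For the viscosity type, $u_n=x_n$. For the inertial type, $u_{n+1}=t_n\to r^*$ by (4). $\square$

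**Corollary 3.4.** *Assume ($\mathcal K$1)–($\mathcal K$4) and $\mathrm{VI}=\mathrm{MVI}$. Then $P_{\mathrm{VI}}\circ g$ has a unique fixed point, and each of Algorithms 1–4 converges strongly to it. The equality $\mathrm{VI}=\mathrm{MVI}$ holds if $\mathcal K$ is pseudomonotone on $\mathcal M$, and also if $\mathcal K$ is quasimonotone on $\mathcal E$ and has no zero in $\mathcal M$.*

**Proof.** The set $\mathrm{VI}$ is nonempty, closed, and convex, so $P_{\mathrm{VI}}\circ g$ is a contraction. Its fixed point satisfies (a) by (2).

Pseudomonotonicity means that $\langle\mathcal K(z),y-z\rangle\ge0$ implies $\langle\mathcal K(y),y-z\rangle\ge0$, which gives $\mathrm{VI}\subset\mathrm{MVI}$ at once. In the other situation, let $z\in\mathrm{VI}$, $y\in\mathcal M$, and $y_\lambda=y+\lambda\mathcal K(z)$ with $\lambda>0$. Then $\langle\mathcal K(z),y_\lambda-z\rangle>0$, so $\langle\mathcal K(y_\lambda),y_\lambda-z\rangle\ge0$. Letting $\lambda\downarrow0$ gives $z\in\mathrm{MVI}$. $\square$

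If one assumes only that a Minty solution exists, the same proof identifies the sole obstruction to convergence.

**Corollary 3.5.** *Assume ($\mathcal K$2)–($\mathcal K$4) and $\mathrm{MVI}\ne\emptyset$. For each of Algorithms 1–4, either $\{u_n\}$ converges strongly to the fixed point of $P_{\mathrm{MVI}}\circ g$, or it has a weak cluster point in $\mathrm{VI}\setminus\mathrm{MVI}$.*

**Proof.** Let $r^*$ be that fixed point. The derivation of (9) used neither (a) nor (b), and the point $z\in\mathrm{VI}$ in (9) is a weak cluster point of $\{u_n\}$. If the second alternative fails, then $z\in\mathrm{MVI}$ for every $\delta$. By (2), the inner product in (9) is then at most $0$, and we conclude as before. $\square$

## 4 Illustrative examples

In all three examples, $\varphi_n\equiv0$ and the stopping test is never met.

**Example 4.1 (Theorems 3.5–3.8 of [11] fail as printed).** Let $\mathcal E$ have dimension at least two, and let $b_1,b_2$ be orthonormal vectors. Write $(p,q)$ for $pb_1+qb_2$. Let $\mathcal M$ be the closed ball with center $(1,0)$ and radius $7$, and put

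$$\mathcal K(u)=|\langle u,b_1\rangle|\,b_2,\qquad g=0.$$

This operator is $1$-Lipschitz and sequentially weakly continuous. It is quasimonotone on $\mathcal E$, since its values are nonnegative multiples of $b_2$. The point $r^*=0$ solves (VIP) and satisfies both (a) and (b). A Minty solution also exists, namely $(1,-7)$, and it even satisfies the inequality in (VIP) strictly at every other point of $\mathcal M$.

Define

$$p_n=\frac{2+\sin\log n}{n},\qquad\alpha_n=1-\frac{p_{n+1}}{p_n}.$$

The function $s\mapsto(2+\sin\log s)/s$ has derivative $(\cos\log s-\sin\log s-2)/s^2<0$, so $\alpha_n\in(0,1)$. Since $p_{n+1}/p_n\to1$, we have $\alpha_n\to0$. Since $\prod_{k\le n}(1-\alpha_k)=p_{n+1}/p_1\to0$, we have $\sum\alpha_n=\infty$.

Take $\rho_1=1$ and $x_1=(2,-2)$ in (3), with $e_n=0$. We claim that $\rho_n=1$ and

$$x_n=(p_n,-np_n).$$

Suppose this holds for $n$. Then $x_n-\mathcal K(x_n)=(p_n,-(n+1)p_n)$ lies in $\mathcal M$, because $0<p_n\le3$ and $(n+1)p_n\le6$. So this point is $y_n$, and $\mathcal E_n=\mathcal E$. Since $\mathcal K(y_n)=\mathcal K(x_n)$, we get $t_n=y_n$ and $\rho_{n+1}=1$. Finally,

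$$x_{n+1}=(p_{n+1}/p_n)\,t_n=(p_{n+1},-(n+1)p_{n+1}),$$

which proves the claim.

Algorithms 1 and 3 produce this orbit with $u_1=x_1$ and $\gamma_n=\alpha_n$. Algorithms 2 and 4 produce it with $u_0=u_1=(4,-4)$, $\chi_n=0$, $\gamma_1=1/2$, and $\gamma_{n+1}=\alpha_n$. In each case, the second coordinate of $u_n$ is $-2-\sin\log n+o(1)$, so $\{u_n\}$ does not converge, even weakly. Thus $r^*\in\mathrm{MVI}$ cannot be weakened to $\mathrm{MVI}\neq\emptyset$, even if one asks only for convergence to some solution.

**Example 4.2 (the bound in (b) is sharp).** Let $\mathcal E=\mathbb R$, $\mathcal M=[-2,2]$, $\mathcal K(u)=|u|$, and $g(u)=\xi u$ with $1/2\le\xi<1$. Conditions ($\mathcal K$1)–($\mathcal K$4) hold, with $\mathrm{VI}=\{-2,0\}$ and $\mathrm{MVI}=\{-2\}$. The Minty solution $r^*=-2$ is a nearest point of $\mathrm{VI}$ to $g(r^*)=-2\xi$.

Run Algorithm 1 with $u_1=1$ and $\rho_1=\mu=1/2$. Induction gives $\rho_n=1/2$, $y_n=u_n/2$, $t_n=3u_n/4$, and $0<u_{n+1}\le\max\{\xi,3/4\}\,u_n$. Hence $u_n\to0\ne r^*$.

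**Example 4.3 (Lipschitz continuity on $\mathcal M$ is insufficient).** Let $\mathcal E=\mathbb R$ and $\mathcal M=[0,\infty)$. Put $\mathcal K(u)=u$ for $u\ge0$ and $\mathcal K(u)=-u^2$ for $u<0$. This operator is continuous and monotone, it is $1$-Lipschitz on $\mathcal M$, and $\mathrm{VI}=\mathrm{MVI}=\{0\}$.

Run Algorithm 1 with $g\equiv-300$, $u_1=1$, $\rho_1=\mu=1/2$, and $\gamma_n=1/(n+1)$. Then $\rho_2=1/2$ and $u_2<-128$. Suppose that $u_n=-p$ and $\rho=\rho_n\le1/2$ satisfy $\rho^2p\ge32$, as they do for $n=2$. Then $y_n=\rho p^2-p>0$, $\mathcal E_n=\mathbb R$, and $t_n=-p-\rho y_n\le-\rho^2p^2$. Consequently,

$$-u_{n+1}\ge\tfrac12\rho^2p^2\ge16p,\qquad\rho_{n+1}=\min\Big\{\rho,\frac{\rho p^2}{2(p^2+y_n)}\Big\}\ge\frac\rho4.$$

The supposition therefore persists, and $u_n\to-\infty$.

## 5 Conclusion

Conditions ($\mathcal K$1)–($\mathcal K$4) alone do not make the four methods of [11] converge. With the Lipschitz condition on the whole space, they do converge strongly when the target is a Minty solution satisfying (a) or (b). The proof consists of the standard extragradient estimate, one use of quasimonotonicity on a segment, and one subsequence of steps with little descent. It treats the viscosity and inertial methods, and both step size rules, at the same time.
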